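# On the Limits of Tractable Scheduling: Generalized Means and the Cobb–Douglas Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker attends to at most one of several finite-state tasks in each period and earns a generalized mean, with exponent $\rho$, of the outputs of all of them. Index policies are known to be optimal for the arithmetic mean ($\rho=1$) and the geometric mean ($\rho=0$). I show that when outputs are positive and their range is unrestricted, the geometric mean divides the family in two. For each $\rho>0$, an explicit index policy earns a fraction of the optimum that depends only on $\rho$. At any fixed discount factor, adding a finite lookahead gives a polynomial-time approximation scheme. For each $\rho<0$, the best guarantee of index policies is of order $1/\log R$, where $R$ is the ratio of the largest output to the smallest. Moreover, for $\rho<0$ no deterministic polynomial-time algorithm guarantees any positive fraction of the optimum unless P = NP. This impossibility persists at each fixed discount factor unless FPT = W[1].

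## 1 Introduction

A plant manager can retool only one production line at a time, yet her profit depends on every line. If the lines make interchangeable goods, a strong line makes up for a weak one. If they make parts of a single product, the weakest holds back the rest. Economists usually describe the range between these situations with a generalized mean, or CES aggregator, whose exponent $\rho$ measures how easily one output replaces another.

Eliaz, Fershtman and Frug (2021, 2024), henceforth EFF, study a decision-maker (DM) in this position. They show that an index policy is optimal when her flow payoff is the sum or the product of the outputs. Their working paper closes by asking whether the whole family of generalized means has a tractable solution.

This paper answers that question for every exponent. I take "tractable" to mean that a guaranteed share of the optimal payoff can be secured by an index policy, or in polynomial time. The answer changes at the geometric mean, that is, at unit elasticity of substitution.

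*Gross substitutes* ($\rho>0$). Score each task by what it would add to a common benchmark output, and apply EFF's additive index to these scores. With a suitable benchmark, this policy earns a fixed fraction of the optimum. The fraction does not depend on the number of tasks, their weights, their dynamics, the range of outputs or the discount factor. If the DM plans $H$ periods ahead and follows the index afterwards, her relative loss falls exponentially in $H$.

*Gross complements* ($\rho<0$). EFF's multiplicative index, applied to transformed outputs, earns a fraction of order $1/\log R$. No index policy has a better order of guarantee, even with two tasks. The main result is that giving up indices does not restore tractability: earning any fixed fraction of the optimum is NP-hard. This holds with independent tasks and equal weights, however close $\rho$ is to zero.

The table lists the fractions of the optimum that can be guaranteed. Here $\delta$ is the discount factor and $\varepsilon>0$ is any constant.

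| | $\rho<0$ | $\rho\in\{0,1\}$ (known) | other $\rho>0$ |
|---|---|---|---|
| Best index policy | order $1/\log R$ | $1$ | a constant |
| Polynomial time, $\delta$ in the input | no constant, if P ≠ NP | $1-\varepsilon$ | a constant |
| Polynomial time, $\delta$ fixed | no constant, if FPT ≠ W[1] | $1-\varepsilon$ | $1-\varepsilon$ |

These are worst-case statements. In the hard instances, attention interrupts a task's production and outputs grow exponentially with investment. The positive results allow both features, so the difference between the columns comes from the exponent alone.

Section 2 discusses earlier work. Section 3 sets out the model and treats gross substitutes, Section 4 treats gross complements, and Section 5 concludes. Proofs not given in the text are in the Appendix.

## 2 Related literature

The closest work is EFF, whose results I cite with the numbering of their working paper. Their additive case reduces to the bandit problem of Gittins and Jones (1974), and their multiplicative case is a version of the generalized bandit of Nash (1980). Rothkopf and Smith (1984) and Olszewski and Weber (2015) show, for sequencing and for search, that exactly optimal index rules require special payoffs. Such results do not say how much an index loses, or whether another method could replace it.

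Papadimitriou and Tsitsiklis (1999) prove that restless bandits are PSPACE-hard. Raman, Shi and Fang (2024) add nonseparable submodular rewards to restless bandits and study linearized indices. Their guarantees depend on how far the reward is from linear, and their hardness results come from restlessness or from choosing many arms at once. Chawla et al. (2020) obtain hardness of search from correlation between alternatives. Here tasks are independent, rest when neglected, and receive attention one at a time. Fu, Li and Xu (2018) give approximation schemes for stochastic programs in which each item is used once, whereas tasks here are arbitrary finite Markov chains.

Several ideas in the proofs are borrowed. The self-consistent benchmark, and the bound on a power of a sum by a product, come from Latała's (1997) moment estimate. Molinaro (2019) applied that estimate to nonadaptive optimization. It requires independent summands, and the outputs under an adaptive policy are dependent. Lemma 1 supplies the replacement. Its proof uses Whittle's (1980) retirement option and a balanced price of the kind found in Samuel-Cahn (1984) and Guha and Munagala (2013). Using error-correcting codes to create gaps in parameterized covering problems is also a known technique (Karthik, Laekhanukit and Manurangsi, 2019).

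## 3 Attention scheduling with gross substitutes

There are $n$ tasks. Task $i$ has a finite state space $X_i$, an initial state, a transition matrix $P_i$, and positive output functions $u_i$ and $v_i$. In each period $t=0,1,\dots$ the DM either *pulls* (attends to) one task or *idles*. A pulled task produces its active output $u_i(x_i)$ and moves according to $P_i$, independently of the other tasks. Every other task produces its passive output $v_j(x_j)$ and stays in its state.

Let $y_t$ be the vector of outputs in period $t$. Given positive weights that sum to one, the flow payoff is
$$M_\rho(y)=\Big(\sum_i w_i y_i^\rho\Big)^{1/\rho},$$
with $M_0=\prod_i y_i^{w_i}$, $M_{-\infty}=\min_i y_i$ and $M_\infty=\max_i y_i$. A policy $\pi$ may depend on the whole history. For $\delta\in(0,1)$, its payoff is
$$V(\pi)=(1-\delta)\,\mathbb E\sum_{t\ge0}\delta^tM_\rho(y_t)=\mathbb E\,M_\rho(y_T),$$
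where $T$ is an independent date with $\Pr(T=t)=(1-\delta)\delta^t$. The optimal payoff $V^*$ is attained by a deterministic stationary policy.

An *index policy* assigns a number to each state of each task and a number to idling. It selects the highest, breaking ties in a fixed order. I use the following result.

**Fact** (EFF, Theorems 1 and 2; Nash, 1980). *If the flow payoff is the sum of the outputs, which may then be any real numbers, the index*
$$I_i(x)=\sup_{\tau\ge1}\frac{(1-\delta)\mathbb E\sum_{t<\tau}\delta^tu_i(x_t)+\mathbb E\,\delta^\tau v_i(x_\tau)-v_i(x)}{1-\mathbb E\,\delta^\tau},\tag{1}$$
*with index $0$ for idling, is optimal from every state. If the flow payoff is the product of positive outputs, the same holds for*
$$J_i(x)=\sup_{\tau\ge1}\frac{\mathbb E\,\delta^\tau v_i(x_\tau)-v_i(x)}{\mathbb E\sum_{t<\tau}\delta^tu_i(x_t)},\tag{2}$$
*with index $\delta-1$ for idling. Here $\tau$ ranges over stopping times for task $i$ started at $x$.*

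Formula (2) merges EFF's augmenting and nonaugmenting rankings. Both indices solve linear-fractional programs in the occupation measure of one task, so they can be computed in polynomial time. So can the optimal additive payoff from any state, because that problem reduces to a classical bandit (EFF, Proposition 1; Bertsimas and Niño-Mora, 1996).

In computational statements, $\rho$ is fixed and is rational or infinite. States are listed explicitly and all data are rationals in binary. An algorithm is deterministic and maps the instance and the history to the current action. It *guarantees the fraction $c$* if the resulting policy earns at least $cV^*$ on every instance.

### 3.1 An index policy

Let $0<\rho\le\infty$. For a benchmark $b>0$, define the *score*
$$\psi_i(y)=(b^\rho+w_iy^\rho)^{1/\rho}-b,$$
read as $(y-b)^+$ when $\rho=\infty$. This is what task $i$ would add if the other tasks together produced $b$.

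Let $A(b)=\max_\pi\mathbb E\sum_i\psi_i(y_{i,T})$. The ratio $A(b)/b$ is continuous and nonincreasing, and it goes from $\infty$ to $0$. Hence some $b$ satisfies
$$\tfrac27\le A(b)/b\le\tfrac25 .\tag{3}$$

**Definition 1.** Fix $b$ satisfying (3). Let $\Gamma$ be the index policy (1), with $\psi_i\circ u_i$ and $\psi_i\circ v_i$ in place of $u_i$ and $v_i$.

Under $\Gamma$, other tasks affect the index of task $i$ only through the number $b$, which is set once at the start.

**Theorem 1.** *For $0<\rho\le\infty$ and every instance, $V(\Gamma)\ge c_\rho V^*$, where $c_\rho=1/7$ for $\rho\ge1$ and $c_\rho=\frac12(\rho/4)^{1/\rho}$ for $\rho<1$.*

The sum of the scores misrepresents the payoff when several scores are large together. An adaptive policy can try to bring this about, for instance by investing in one task only after another has succeeded. The next lemma limits such coordination. Write $e_m$ for the sum of all products of $m$ distinct coordinates of a vector, with $e_0=1$.

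**Lemma 1.** *Give each task arbitrary nonnegative active and passive scores, and let $\psi_T$ be the vector of scores at date $T$. Let $A=\max_\pi\mathbb E\,e_1(\psi_T)$. Then, under every policy and for every $m\ge1$,*
$$\mathbb E\,e_m(\psi_T)\le A^m\sum_{j=0}^m\frac1{j!}.$$

Thus the value of the additive problem bounds interactions of every order, with no restriction on the size of individual scores.

**Example.** A firm sells its best prototype, so $\rho=\infty$. An unfinished prototype has quality $y_0$. After $\ell$ more periods of attention, prototype $i$ acquires a permanent random quality $Y_i\ge y_0$. Its index under $\Gamma$ is
$$\frac{\delta^\ell}{1-\delta^\ell}\big[\mathbb E(Y_i-b)^+-(y_0-b)^+\big].$$
The firm ranks projects by expected gain above the benchmark per unit of discounted time.

### 3.2 Approaching the optimum

**Definition 2.** Let $\Gamma_H$ be an optimal policy when the flow payoff is $M_\rho$ in periods $t<H$ and the sum of the scores afterwards, chosen to follow $\Gamma$ from period $H$ on.

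**Theorem 2.** *Let $0<\rho\le\infty$ and $\gamma=\min\{\rho,1/2\}$. For every instance and every $H$,*
$$V(\Gamma_H)\ge\big(1-C_\rho\,\delta^{\gamma H}\big)V^*,$$
*where $C_\rho=15$ for $\rho\ge1$ and $C_\rho=(6/\rho)(8/\rho)^{1/\rho}$ for $\rho<1$. For each fixed $\delta$ and $\varepsilon>0$, a polynomial-time algorithm guarantees the fraction $1-\varepsilon$.*

Discounting alone does not give this result. Outputs may grow faster than $\delta^{-t}$, so almost all of the payoff can accrue after any given date. The proof shows that what becomes negligible after period $H$ is the difference between the true payoff and the additive one.

Exact optimization is hard even on this side of the boundary.

**Proposition 1.** *For each rational $\rho>0$ other than $1$, with $\delta$ in the input, it is NP-hard to decide whether $V^*$ exceeds a given rational number.*

## 4 Attention scheduling with gross complements

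Now let $-\infty\le\rho<0$ and $\kappa=2^{1/|\rho|}$, where $1/|\rho|=0$ if $\rho=-\infty$. With equal weights,
$$\min_iy_i\le M_\rho(y)\le n^{1/|\rho|}\min_iy_i,\tag{4}$$
and
$$M_\rho(y)\le\kappa\min_iy_i\quad\text{if at least half the outputs equal the minimum.}\tag{5}$$
Raising one output without bound no longer raises the payoff without bound, as it does for every $\rho\ge0$.

### 4.1 The best index policy

Allow arbitrary weights, and scale outputs to lie in $[1,R]$. For a benchmark $b$, consider the multiplicative payoff
$$G_b(y)=b\prod_i\exp\Big\{\frac{w_i}{\rho}\big[(y_i/b)^\rho-1\big]\Big\}.$$
For $\rho=-\infty$, take the $i$th factor to be $1$ if $y_i\ge b$ and $1/R$ otherwise.

**Definition 3.** Let $\Lambda_b$ be the index policy (2) that is optimal for the flow payoff $G_b$.

**Theorem 3.** *Let $-\infty\le\rho<0$.*

*(a) On every instance, one of the policies $\Lambda_b$, with $b\in\{1,2,4,\dots\}\cap[1,R]$, earns at least $V^*/(2+2\log_2R)$.*

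*(b) For every $\delta$ and every integer $K\ge1$, there is a two-task instance with $R=(2/\delta)^K$ on which every index policy earns at most $\dfrac{3\kappa}{\delta(1-\delta)K}V^*$. This includes indices designed for that instance.*

Part (b) follows from an example in which the right investment in one task depends on the state of the other.

**Example.** Weights are equal, all active outputs are $1$, and $g=2/\delta$. Task 1 builds capacity: after $t$ pulls its passive output is $g^{\min\{t,K\}}$. Task 2 develops a design. Its passive output is $1$ initially and $g^\xi$ permanently after one pull. Here $\Pr(\xi=r)=2^{-r}$ for $1\le r\le K$, and $\xi=0$ otherwise.

The DM can pull task 2, pull task 1 exactly $\xi$ times, and then idle. Hence $V^*\ge\mathbb E\,\delta^{1+\xi}g^\xi\ge\delta K$.

Now take any index policy, and let $s$ be the first state of task 1 that ranks below idling. If the policy ever idles, then $s$ exists and task 1 is in state $s$, whatever the value of $\xi$. By (4), working periods contribute at most $\kappa$, and idle periods contribute at most
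$$\kappa\,\delta^s\,\mathbb E\min\{g^s,g^\xi\}\le\kappa\Big(\sum_{r=0}^s\delta^{s-r}+\sum_{r>s}2^{s-r}\Big)\le\kappa\Big(\frac1{1-\delta}+1\Big).$$
The total is at most $3\kappa/(1-\delta)$, which proves (b).

### 4.2 Beyond index policies

Dynamic programming solves the example easily, so one might hope that some other method works in general. The next theorem rules this out.

**Theorem 4.** *Fix $-\infty\le\rho<0$ and $c>0$, and consider instances with equal weights.*

*(a) With $\delta$ in the input, no polynomial-time algorithm guarantees the fraction $c$ unless P = NP.*

*(b) For any fixed rational $\delta\in(0,1)$, no polynomial-time algorithm guarantees the fraction $c$ unless FPT = W[1].*

*Both parts also hold for computing a number in $[cV^*,V^*]$.*

The hypothesis FPT ≠ W[1] says that no algorithm decides whether a $\nu$-vertex graph has a $k$-clique in time $f(k)\nu^{O(1)}$ (Downey and Fellows, 1995).

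The idea is as follows. Because the weakest task governs the payoff, the DM must choose a common level at which to stop upgrading. Before stopping, she wants to check that no rare breakthrough makes a higher level worthwhile. A period spent on one task rules out a set of breakthroughs, so ruling out all of them quickly is a covering problem.

I arrange breakthroughs in $d$ successive tiers of equal expected value. If a small cover exists, the DM collects value from every tier. If none exists, each quick stop forfeits a fixed share of all later tiers, and her total from quick stops stays bounded as $d$ grows. A small gap in the covering problem thereby becomes an arbitrarily large gap in payoffs.

**Corollary.** *Index policies guarantee a positive fraction of the optimum on all instances if and only if $\rho\ge0$. If P ≠ NP, the same is true of polynomial-time algorithms. If FPT ≠ W[1], then at each fixed $\delta$ a polynomial-time approximation scheme exists if and only if $\rho\ge0$.*

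## 5 Concluding remarks

The product payoff solved by Nash and EFF is the most complementary generalized mean for which a fixed share of the optimum can be guaranteed. With more substitutability, the additive index and a single benchmark suffice. With less, neither indices nor, under standard assumptions, efficient algorithms give such a guarantee. The proofs of Theorems 3(b) and 4 use only (4) and (5), so they apply to any aggregator that satisfies these bounds.

Three questions remain open. For $\rho>0$, the degree of the polynomial in Theorem 2 grows as $\delta\to1$, and I do not know whether an approximation scheme exists with $\delta$ in the input. For $\rho<0$, I do not know whether an efficient algorithm can improve on the order $1/\log R$. Finally, the best constants in Theorem 1 are unknown.

## Appendix

**Proof of Lemma 1.** Write $\hat u_i,\hat v_i\ge0$ for the active and passive scores. For $\lambda\ge0$, let $\phi_i$ be the unique solution of
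$$\phi_i=\max\{\hat v_i,\ (1-\delta)(\hat u_i-\lambda)+\delta P_i\phi_i\}.\tag{6}$$
This is the value of optimally stopping task $i$ when attention costs $\lambda$. It is nonnegative, and it is continuous and nonincreasing in $\lambda$. We can therefore choose $\lambda$ with $\sum_i\phi_i(x_{i,0})=\lambda$.

*Step 1: $\lambda\le A$.* Let $\tau_i\in\{0,1,\dots,\infty\}$ be an optimal stopping time for (6). Put $\beta_i=\mathbb E\,\delta^{\tau_i}$ and $B_i=\beta_1\cdots\beta_i$, with $B_0=1$. Run the tasks in order, each until its stopping time, and then idle. Count the scores of task $i$ only from the time its turn begins. By independence,
$$A\ge\sum_iB_{i-1}\big[\phi_i(x_{i,0})+\lambda(1-\beta_i)\big]\ge B_n\lambda+\lambda(1-B_n)=\lambda .$$

*Step 2: a bound for every policy.* At a joint state $x$, let $\phi=(\phi_i(x_i))_i$ and
$$W_m(x)=\sum_{j=0}^m\lambda^{m-j}e_j(\phi).$$
Let $W_m^{-i}$ be the same expression with task $i$ omitted. Then
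$$W_m=(\phi_i+\lambda)W_{m-1}^{-i}+e_m(\phi_{-i}).$$
By (6), $\phi_i+\lambda\ge(1-\delta)\hat u_i+\delta P_i(\phi_i+\lambda)$. So if task $i$ is pulled and $x'$ is the next state,
$$W_m(x)\ge(1-\delta)\big[\hat u_iW_{m-1}^{-i}+e_m(\phi_{-i})\big]+\delta\,\mathbb E\,W_m(x').$$
Since $W_{m-1}^{-i}\ge e_{m-1}(\phi_{-i})$ and $\phi\ge\hat v$, the bracket is at least $e_m$ of the current scores. If the DM idles, then $x'=x$ and $W_m(x)\ge e_m(\hat v)$.

Thus every action satisfies $W_m(x)\ge(1-\delta)e_m(\text{current scores})+\delta\,\mathbb E\,W_m(x')$. Iterating gives $\mathbb E\,e_m(\psi_T)\le W_m(x_0)$. At $x_0$ we have $e_j(\phi)\le\lambda^j/j!$, and Step 1 completes the proof. ∎

**Proofs of Theorems 1 and 2.** Rescale outputs so that $b=1$, and put $a=A(1)\in[2/7,2/5]$. All quantities below are evaluated at date $T$. Write $M$ for the flow payoff and $\Psi=\sum_i\psi_i$. By the Fact, $\mathbb E\Psi=a$ under $\Gamma$, and $\mathbb E\Psi\le a$ under every policy. The definition of $\Gamma_H$ gives
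$$V^*-V(\Gamma_H)\le2\sup_\pi\mathbb E\big[|M-\Psi|\,\mathbf 1\{T\ge H\}\big].\tag{7}$$

For a nonnegative vector $z$, let $S$ be its sum, $z_*$ its largest entry, and $S'=S-z_*$. Then
$$S'^2\le SS'=S^2-z_*S\le S^2-\sum_iz_i^2=2e_2(z).\tag{8}$$
Define $\psi_*$ and $\Psi'$ in the same way. For finite $\rho$, take $z_i=w_iy_i^\rho$ and $k=1/\rho$, so that $M=S^k$ and $\psi_i=(1+z_i)^k-1$.

*The case $\rho\ge1$.* I claim that
$$\psi_*+\min\{\Psi',1\}\le M\le1+\Psi .\tag{9}$$
For $\rho=\infty$, either $M=1+\psi_*$, or $\Psi=0$ and $M\le1$. Both give (9). For finite $\rho$, the upper bound holds because $z\mapsto(1+z)^k-1$ is subadditive. For the lower bound, put $s=\min\{\Psi',1\}$. Since $z_i=(1+\psi_i)^\rho-1\ge\psi_i$,
$$M^\rho\ge(1+\psi_*)^\rho-1+s\ge(1+\psi_*)^\rho-1+s^\rho\ge(\psi_*+s)^\rho,$$
where the last step uses the convexity of $x^\rho$.

The left side of (9) equals $\Psi-(\Psi'-1)^+$. By (8), $(\Psi'-1)^+\le\Psi'^2/4\le e_2(\psi)/2$. Lemma 1 gives $\mathbb E\,e_2(\psi)\le\frac52a^2$. Therefore
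$$V(\Gamma)\ge a-\tfrac54a^2\ge\frac{1+a}7\ge\frac{V^*}7 .$$
The middle inequality holds exactly for $a\in[2/7,2/5]$. In particular, $V^*\ge9/49$.

Also, (9) gives $|M-\Psi|\le\max\{1,\Psi'\}$. Hence $\mathbb E(M-\Psi)^2\le1+5a^2\le9/5$ under every policy. By the Cauchy–Schwarz inequality, the right side of (7) is at most $2\sqrt{9/5}\,\delta^{H/2}\le15\,\delta^{H/2}V^*$.

*The case $\rho<1$.* Let $\Pi=\prod_i(1+z_i)$. By Lemma 1, under every policy,
$$\mathbb E\,\Pi^k=\sum_{m\ge0}\mathbb E\,e_m(\psi)\le1+\frac{e\,a}{1-a}<3 .$$
As $M\le(1+S)^k-1\le\Pi^k-1$, we get $V^*\le2$.

The function $z\mapsto(1+z)^k-1$ is now superadditive, so $1+\Psi\le(1+S)^k$. Minkowski's inequality under $\Gamma$ gives $(1+a)^\rho\le1+V(\Gamma)^\rho$. Hence
$$V(\Gamma)\ge\big(\rho\ln\tfrac97\big)^k\ge(\rho/4)^k,$$
which completes the proof of Theorem 1.

Both $M$ and $\Psi$ lie between $z_*^k$ and $(1+S)^k$, so
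$$|M-\Psi|\le k(1+S')(1+S)^{k-1}.$$
By (8), $(1+S)(1+S')\le1+2S+2e_2(z)\le2\Pi$. Using $S'\le S$ and $k(1-\gamma)=\max\{k-1,k/2\}$, we obtain
$$|M-\Psi|\le k\big[(1+S)(1+S')\big]^{k(1-\gamma)}\le k(2\Pi)^{k(1-\gamma)} .$$
Hölder's inequality bounds the right side of (7) by $6k2^k\delta^{\gamma H}$. Dividing by $V^*\ge(4k)^{-k}$ gives the stated constant.

*Computation.* Changing all flow payoffs by at most $\zeta$ changes every policy's payoff by at most $\zeta$. Also, $V^*$ lies between the smallest and largest outputs. It therefore suffices to compute powers to polynomially many bits.

The bounds above place every benchmark satisfying (3) within a constant factor of $V^*$. On the resulting range, $A(b)/b$ is monotone and has a Lipschitz constant of polynomial bit length. Bisection thus finds a benchmark in polynomial time, with $\delta$ in the input.

Let $N=\sum_i|X_i|$. At most $(N+1)^H$ joint states are reachable within $H$ periods. Backward induction over them, with the additive value as terminal payoff, yields $\Gamma_H$ up to rounding. For fixed $\delta$ and $\varepsilon$, a constant $H$ suffices. ∎

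**Proof of Proposition 1.** I reduce from Subset Sum, with positive integers $a_1,\dots,a_n$ and target $B\le L=\sum_ia_i$. Use equal weights, and describe outputs through $z=y^\rho/n$. The flow payoff is then $f(\sum_iz_i)$, where $f(S)=S^k$ and $k=1/\rho$.

Let $\varsigma=\operatorname{sign}(1-k)$ and $S_0=2n$, and define
$$g=\frac{f(S_0+\varsigma)-f(S_0)}{\varsigma f'(S_0)}>0,\qquad h(S)=f(S+\varsigma)-f(S)-\varsigma gf'(S).$$
Then $h(S_0)=0$, and differentiating $h/f'$ gives
$$h'(S_0)=(1-k)\frac{f'(S_0)}{S_0^2}\int_0^1x\Big(1+\frac{\varsigma x}{S_0}\Big)^{k-2}dx .$$
So $c=\varsigma gh'(S_0)$ is positive, and both $c$ and $1/c$ are polynomially bounded in $n$. All constants in $O(\cdot)$ below are polynomial in $L$.

Let $\delta=1-\epsilon$. While task $i$ is unfinished, its passive $z$ is $2$ and its active $z$ is $2+\varsigma$. A pull finishes it with probability $1/a_i$. From then on both values equal $2-\varsigma\eta_i$, where $\eta_i=\epsilon ga_i+\epsilon^2\zeta_i$ and $\zeta_i$ solves
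$$\varsigma(g-\zeta_i/a_i)f'(S_0)+\tfrac12g^2a_if''(S_0)=c(B-a_i/2).$$

Let $S_t$ be the sum of the passive values, and let $Q_t$ be the sum of $a_i$ over finished tasks. Then $S_t=S_0-\varsigma\epsilon gQ_t+O(\epsilon^2)$. Telescoping gives $V=f(S_0)+\mathbb E\sum_t\delta^t\alpha_t$, where $\alpha_t=0$ unless an unfinished task $i$ is pulled. In that case, by Taylor expansion,
$$\begin{aligned}\alpha_t&=\epsilon\big[f(S_t+\varsigma)-f(S_t)\big]+\frac\delta{a_i}\big[f(S_t-\varsigma\eta_i)-f(S_t)\big]\\&=\epsilon h(S_t)+c\epsilon^2(B-a_i/2)+O(\epsilon^3)\\&=c\epsilon^2(B-Q_t-a_i/2)+O(\epsilon^3).\end{aligned}$$
The quantity $B-Q_t-a_i/2$ is the expected increment of $BQ_t-Q_t^2/2$.

A deterministic stationary policy pulls unfinished tasks only during an initial interval, whose length has second moment $O(L^2)$. Replacing $\delta^t$ by $1$ therefore costs $O(\epsilon^3)$. The DM can finish any subset she chooses, so
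$$V^*=f(S_0)+\tfrac12c\epsilon^2\Big[B^2-\min_{F\subseteq\{1,\dots,n\}}\Big(\sum_{i\in F}a_i-B\Big)^2\Big]+O(\epsilon^3).$$
Rounding outputs to rationals within $\epsilon^3$ preserves this estimate. Take $1/\epsilon$ to be a sufficiently large polynomial in $L$, which has polynomial bit length. A computable rational threshold then separates a minimum of $0$ from a minimum of at least $1$. ∎

**Proof of Theorem 3(a).** For finite $\rho$, we have $G_b=b\exp\{[(M_\rho/b)^\rho-1]/\rho\}$. Since $x^\rho-1\ge\rho\ln x$ and $\rho<0$, it follows that $G_b\le M_\rho$. Moreover, $G_b\ge b$ whenever $M_\rho\ge b$. For $1\le b\le R$, both properties also hold when $\rho=-\infty$.

Considering the largest power of two not exceeding $M_\rho$ gives $M_\rho\le2\sum_bG_b$. Thus
$$V^*\le2\sum_b\max_\pi\mathbb E\,G_b(y_T)\le2\sum_bV(\Lambda_b),$$
and the sum has at most $1+\log_2R$ terms. ∎

**Proof of Theorem 4.** Both parts use one reduction. Let $\mathcal S$ be a family of subsets of a set $U$ with $m\ge2$ elements. Let $p\le q$ be positive integers and let $\theta\in(0,1]$ be rational.

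- The system is *coverable* if at most $p$ of its sets cover $U$.
- The system is *resistant* if, for any subfamilies $\mathcal C_1,\mathcal C_2,\dots$ with $\sum_j|\mathcal C_j|\le q$, the product over $j$ of the fraction of $U$ left uncovered by $\mathcal C_j$ is at least $\theta$.

The following lemma is proved at the end.

**Lemma 2.** *Suppose that at discount factor $\delta$ a polynomial-time algorithm guarantees the fraction $c$, or computes a number in $[cV^*,V^*]$. Suppose also that $\delta^{q-p}<c/(4\kappa)$, and let $d=\lceil4/(\theta\delta^q)\rceil$. Then coverable systems can be distinguished from resistant ones in time polynomial in $m^d$, $|\mathcal S|$, $1/(1-\delta)$ and the bit length of $\delta$.*

*Part (a).* I use the following consequence of Papadimitriou and Yannakakis (1991) and Arora et al. (1998). There are constants $\Delta$ and $\epsilon\in(0,1)$ such that, given an integer $p$ and a graph of maximum degree at most $\Delta$, it is NP-hard to distinguish a minimum vertex cover of size at most $p$ from one of size above $(1+2\epsilon)p$.

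Let $U$ be the set of edges, with one set for each vertex. We may assume that $m/\Delta\le p\le m$ and that $p$ exceeds any given constant, since other inputs are easy. Put $q=\lfloor(1+\epsilon)p\rfloor$ and $\beta=\epsilon/\Delta$.

In the first case the system is coverable. In the second, any $q$ or fewer vertices miss more than $\epsilon p\ge\beta m$ edges. The fractions $x_j$ covered by the subfamilies $\mathcal C_j$ then satisfy $x_j\le1-\beta$ and $\sum_jx_j\le\Delta q/m\le2\Delta$. Hence
$$\prod_j(1-x_j)\ge\exp\Big(-\sum_jx_j/\beta\Big)\ge e^{-2\Delta/\beta},$$
and the system is resistant with a constant $\theta$.

Choose an integer $g$ with $e^{-g\epsilon/2}<c/(4\kappa)$, and set $\delta=1-g/p$. For $p\ge\max\{2g,2/\epsilon\}$, we have $\delta^{q-p}\le e^{-g\epsilon/2}$ and $\delta^q\ge e^{-4g}$. So $d$ is bounded by a constant, and Lemma 2 gives P = NP.

*Part (b).* Take a graph on $\nu\ge2$ vertices and an integer $k\ge2$. Assign to each vertex $x$ a binary word $C(x)$ of length $L=\lceil8\ln\nu\rceil$, so that distinct vertices' words differ in at least $L/4$ positions. Greedy selection does this in polynomial time, because a Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}$ of all words.

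Form one *group* for each index $i\le k$ and one for each pair $i<j$, giving $p_0=k(k+1)/2$ groups. The universe has $L$ private elements for each group. It also has elements $(i,j,h,a)$ for $i\ne j$, $h\le L$ and $a\in\{0,1\}$. There are two kinds of sets.

- For an index $i$ and a vertex $x$, a set contains the private elements of $i$ and all elements $(i,j,h,C(x)_h)$.
- For a pair $i<j$ and an ordered edge $(x,x')$, a set contains the private elements of the pair, all $(i,j,h,1-C(x)_h)$, and all $(j,i,h,1-C(x')_h)$.

A $k$-clique gives a cover by $p_0$ sets. Suppose there is no $k$-clique, and take at most $p_0$ sets. If some group is not represented, its $L$ private elements are uncovered. Otherwise each group has exactly one set. Then for some $i\neq j$, the vertex chosen for $i$ differs from the endpoint that the pair's set assigns to $i$. At each position $h$ where their words differ, one of the elements $(i,j,h,\cdot)$ is uncovered. Either way, at least $L/4$ elements are missed.

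Choose an integer $g$ with $\delta^g<c/(4\kappa)$, and take $g+1$ disjoint copies of this system. Put $p=(g+1)p_0$ and $q=p+g$. A clique makes the union coverable. Any $q$ or fewer sets include at most $p_0$ from some copy, and $m\le3(g+1)k^2L$. So without a clique they miss a fraction at least $\beta=1/(12(g+1)k^2)$. At most $q$ of the subfamilies $\mathcal C_j$ are nonempty, so the union is resistant with $\theta=\beta^q$.

Now $d$ depends only on $k$ and the fixed constants. Since $(\ln\nu)^d\le d!\,\nu$, we have $m^d\le f(k)\nu$ for a computable function $f$. Lemma 2 gives FPT = W[1]. ∎

**Proof of Lemma 2.**

*Step 1: the instance.* There is a task called a *probe* for each pair $(j,S)$ with $1\le j\le d$ and $S\in\mathcal S$. Probes with the same $j$ form *block $j$*. There are as many further tasks, called *ladders*, as there are probes. Thus $n=2d|\mathcal S|$. Weights are equal.

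Put $\eta=1/(dnm)$. Each probe has an independent signal $\xi_{j,S}$, revealed by its first pull. The signal equals each element of $S$ with probability $\eta$, and is blank otherwise. There is no other randomness.

A *level* is a word $\sigma$ over $U$ of length $|\sigma|<d$. Rank the $K\le m^d$ levels by $r(\sigma)\in\{0,\dots,K-1\}$, with shorter words first. Note that $\sum_\sigma m^{-|\sigma|}=d$.

For any word $\omega$ of length at most $d$, let $\xi^\omega$ be the following signal profile. Probe $(j,S)$ shows $\omega_j$ if $j\le|\omega|$ and $\omega_j\in S$, and is blank otherwise. Let $\mathcal A_\sigma$ be the event that $\xi$ agrees with $\xi^\sigma$ wherever $\xi^\sigma$ is not blank. Each of the $n/2$ signals is nonblank with probability at most $m\eta$, so
$$\Pr(\xi=\xi^\sigma\mid\mathcal A_\sigma)\ge1-\frac1{2d}.\tag{10}$$

Put
$$a_\sigma=\frac{m^{-|\sigma|}}{\Pr(\mathcal A_\sigma)}\in[m^{-d},\eta^{-n}],\qquad\mu=n^{\lceil1/|\rho|\rceil},$$
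and let $D$ be the least integer with $\delta^D\le m^{-d}\eta^n/\mu$. The number of pulls that task $i$ needs to reach level $\sigma$ is
$$t_i(\sigma)=\begin{cases}0&\text{for a probe }(j,S)\text{ with }j>|\sigma|,\\2Dr(\sigma)+D&\text{for a probe }(j,S)\text{ with }j\le|\sigma|,\ \sigma_j\in S,\ \xi_{j,S}\ne\sigma_j,\\2Dr(\sigma)&\text{for all other tasks.}\end{cases}$$
This is nondecreasing in the rank. Let $\bar t_\sigma=2Dr(\sigma)(d+|\sigma|)|\mathcal S|$. Then $\sum_it_i(\sigma)$ equals $\bar t_\sigma$ on $\mathcal A_\sigma$, and is at least $\bar t_\sigma+D$ off it.

Define $Y_\sigma=a_\sigma\delta^{-\bar t_\sigma}$. Each step in rank raises $\bar t_\sigma$ by at least $2D$, so $Y_\sigma$ is strictly increasing in the rank. After $t$ pulls, the passive output of task $i$ is $Y_\sigma$ for the highest $\sigma$ with $t_i(\sigma)\le t$. At $t=0$ this does not depend on the signal. All active outputs are $1/\mu$, so by (4) the flow payoff in a working period is at most $1$.

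A task's state records its number of pulls, capped at $2DK$, and its signal if revealed. The instance has size polynomial in the quantities listed in the lemma.

*Step 2: a coverable system has $V^*\ge d\delta^p/2$.* Fix a cover by at most $p$ sets. Pull its probes once each in block 1, then in block 2, and so on. In each block that shows an element, record one such element as the next letter of a word. At the first block that shows only blanks, let $\sigma$ be the word recorded so far. Bring each task up to $t_i(\sigma)$ pulls and then idle forever. If no such block occurs, idle.

When $\xi=\xi^\sigma$, this policy records exactly $\sigma$. In particular, the profiles $\xi^\sigma$ are distinct. Pulls in blocks $1,\dots,|\sigma|$ count toward $t_i(\sigma)$, so the policy idles by period $\bar t_\sigma+p$ and earns at least $\delta^pa_\sigma$. By (10),
$$V^*\ge\sum_\sigma\tfrac12\Pr(\mathcal A_\sigma)\,a_\sigma\,\delta^p=\tfrac12d\delta^p .$$

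*Step 3: a bound for any deterministic policy $\pi$.* For $l\ge0$, let $\tau_l$ be the number of pulls before the $(l+1)$th idle period. Let $Z_l$ be $\delta^{\tau_l}$ times the flow payoff in that period, and $0$ if the period never comes. Then
$$V(\pi)\le1+(1-\delta)\sum_{l\ge0}\delta^l\,\mathbb E Z_l.\tag{11}$$
Say that this period is *at level $\sigma$* if the smallest passive output in it is $Y_\sigma$. In that case $\tau_l\ge\sum_it_i(\sigma)\ge\bar t_\sigma$.

Suppose the period is at level $\sigma$. If $\mathcal A_\sigma$ fails, or if some ladder has output above $Y_\sigma$, then $\tau_l\ge\bar t_\sigma+D$. By (4), $Z_l\le\delta^D\mu a_\sigma\le1$. Otherwise all ladders have output $Y_\sigma$, and (5) gives $Z_l\le\kappa a_\sigma\delta^{\tau_l-\bar t_\sigma}$. Therefore
$$\mathbb EZ_l\le1+\kappa\sum_\sigma m^{-|\sigma|}\,\mathbb E\big[\delta^{\tau_l-\bar t_\sigma}\mathbf 1\{\text{at level }\sigma\}\,\big|\,\mathcal A_\sigma\big].$$

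Call $\sigma$ *$l$-accepted* if, when $\xi=\xi^\sigma$, this period is at level $\sigma$ and $\tau_l\le\bar t_\sigma+q$. Let $\alpha_l\le d$ be the sum of $m^{-|\sigma|}$ over $l$-accepted levels. The conditional expectation above is always at most $1$. By (10), it is at most $\delta^q+1/(2d)$ if $\sigma$ is not $l$-accepted. Hence
$$\mathbb EZ_l\le1+\kappa\big(\alpha_l+d\delta^q+\tfrac12\big).\tag{12}$$

*Step 4: a resistant system has $\alpha_l\le1/\theta$ for all $l$.* Let $\sigma$ be $l$-accepted, and run $\pi$ on $\xi^\sigma$ until its $(l+1)$th idle period. The ladders and blocks $1,\dots,|\sigma|$ use at least $\bar t_\sigma$ pulls. So at most $q$ probes in later blocks are pulled. Let $\mathcal C_j$ be the sets pulled in block $j>|\sigma|$.

Let $B_\sigma\subseteq U^d$ consist of the words $\omega$ that extend $\sigma$ and have $\omega_j$ uncovered by $\mathcal C_j$ for every $j>|\sigma|$. Resistance gives $|B_\sigma|\ge\theta m^{d-|\sigma|}$.

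For $\omega\in B_\sigma$, the profiles $\xi^\omega$ and $\xi^\sigma$ agree at every probe pulled in this run. So on $\xi^\omega$ the policy's $(l+1)$th idle period is also at level $\sigma$. A profile determines that level uniquely, so the sets $B_\sigma$ are disjoint. Thus $\theta m^d\alpha_l\le m^d$.

*Step 5: the test.* Let $\pi$ be the algorithm's policy, and let $l_0$ be the least integer with $d\delta^{l_0}\le1/2$. Check whether $\alpha_l\le1/\theta$ for all $l<l_0$. This requires running $\pi$ on each profile $\xi^\sigma$ for at most $\bar t_\sigma+q+l_0$ periods. Since $q\le\ln d/(1-\delta)$, the check fits within the stated time.

By Step 4, every resistant system passes. Whenever a system passes, (11) and (12) give
$$V(\pi)\le\kappa\big(3+1/\theta+d\delta^q\big)\le2\kappa d\delta^q<\tfrac12c\,d\delta^p .$$
For a coverable system, Step 2 gives $V(\pi)\ge cV^*\ge\frac12c\,d\delta^p$, so it fails.

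Finally, applying Steps 3 and 4 to an optimal policy shows that $V^*\le2\kappa d\delta^q$ for a resistant system. A number in $[cV^*,V^*]$ therefore also separates the two cases. ∎
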